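# Reversed entropy: What weak formulation-based GENERIC networks learn from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak formulation-based GENERIC formalism informed neural networks (WGFINNs) combine a noise-robust loss with an architecture that obeys the laws of thermodynamics exactly. We ask whether the energy and entropy they learn are nearly correct when the sampling is dense, the capacity is unlimited and the Gaussian noise level $\sigma$ is small. The answer is negative. For analytic systems whose entropy is linear in the measured state, and for rich data, every minimizer has a vector field within $O(\sigma^2)$ of the truth. Yet along the stable equilibria its energy is constant and its entropy runs opposite to the true entropy. The same holds for approximate fits below a sharp residual threshold. If the true entropy is prescribed instead, no minimizer exists, and along every minimizing sequence the entropy production concentrates on a set of measure zero. In both cases the thermodynamic constraint turns an $O(\sigma^2)$ bias into an error that does not vanish with the noise.

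**Keywords.** data-driven discovery, GENERIC formalism, weak formulation, errors in variables, consistency

## 1. Introduction

Learning a differential equation from measured trajectories is a basic task of scientific machine learning [2]. For closed dissipative systems, the GENERIC formalism [5, 13] supplies a model class in which an energy is conserved and an entropy never decreases. Several neural architectures enforce this structure by construction, including GFINNs [19] and those of [6, 9]. One attraction of such models is that training returns an energy and an entropy along with the dynamics. These functions are not unique [13, 18], but with clean data the true pair is among the minimizers of the loss.

A second line of work deals with noise by integrating the equation against test functions [11]. Park, Hashim, Cheung, Choi and Shin [14] joined the two lines in WGFINNs and reported accurate energies and entropies after an affine calibration. Their error analysis concerns the scalar equation $\dot x=\lambda x$. The closest nonlinear theory is due to Messenger and Bortz [12]. They showed that dense sampling replaces each trial function by its convolution with the noise law, and that for polynomial and trigonometric dictionaries the coefficients acquire a bias of order $\sigma^2$. Related errors-in-variables biases are treated in [8, 15]. These analyses suggest that small noise does little harm, but none involves a thermodynamic constraint.

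The present work asks what happens when this convolution meets the GENERIC constraint. We first show that the constraint cannot correct the bias. When all functions are learned, the infimum of the limiting loss is zero, and every stationary point with an open set of bounded dissipative orbits has zero loss (Theorem 3.1). We then show that fitting the bias destroys the equilibrium thermodynamics: the learned energy cannot distinguish the equilibria, and the learned entropy orders them backwards (Theorems 4.2 and 4.3). The natural remedy of prescribing the true entropy makes the vector field itself wrong at order one, already for finitely many trajectories and test functions (Theorem 4.4). To our knowledge, these are the first results in which a correct physical constraint amplifies the weak-form bias from $O(\sigma^2)$ to order one.

Three ideas in the proofs are borrowed. Slow drift along a perturbed curve of equilibria is classical [4]. Building a friction matrix from a Lyapunov function goes back at least to [1]. The duality argument for concentration is familiar from mixture models [10] and tomography [3, 16], where it applies when the data fall outside a certain cone. Here we prove that they do so at every noise level.

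Section 2 introduces the models and the limiting loss, and Section 3 describes its landscape. Section 4 analyzes the learned energy and entropy. Section 5 treats two benchmarks of [14], and Section 6 concludes. The longer proofs are in Appendix A.

## 2. Problem setup and preliminary

### 2.1. GENERIC models

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be open and connected. The true system is
$$\dot x=f(x)=L\nabla E+M\nabla S,\qquad L^\top=-L,\quad M^\top=M\succeq0,\quad L\nabla S=M\nabla E=0,\tag{2.1}$$
with $E,S,L,M$ smooth on $\Omega$. Its entropy production is $s=f\cdot\nabla S\ge0$.

A *model* is a smooth quadruple $(\hat E,\hat S,\hat L,\hat M)$ on $\mathbb R^d$ that satisfies the same algebraic conditions and whose field $g=\hat L\nabla\hat E+\hat M\nabla\hat S$ has at most polynomial growth. Thus
$$g\cdot\nabla\hat E=0,\qquad \hat s:=g\cdot\nabla\hat S\ge0 .$$
We write $\|g\|_*=\int|g(y)|e^{-|y|}dy$. By extending $E,S$ from a compact set and multiplying $L,M$ by a cutoff $\chi\ge0$, we regard the truth as a model with field $\chi f$.

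A *GFINN* is a model with $\hat L=Q_{\hat S}^\top BQ_{\hat S}$ and $\hat M=Q_{\hat E}^\top C^\top CQ_{\hat E}$. Here $\hat E$, $\hat S$, the skew matrix $B$ and the triangular matrix $C$ are tanh networks of any width. The rows of $Q_h$ are $(A_i\nabla h)^\top$ for constant skew matrices $A_i$ [19]. As in [14], the Jacobi identity is not imposed.

### 2.2. Weak formulation-based loss under dense sampling

We observe $y_k^{(i)}=x(t_k;x_0^{(i)})+\xi_k^{(i)}$ at the times $t_k=k\Delta t\in[0,T]$. The noises are independent $\mathcal N(0,\sigma^2\Sigma)$ vectors, with $\Sigma\succ0$ fixed. Let $\rho_\sigma$ be their density, and put $P_\sigma g=\rho_\sigma*g$. The test functions $\phi_j\in C^1[0,T]$ are nonnegative, not identically zero, and vanish at $0$ and $T$. Up to normalization, the loss of [14] is
$$\frac1N\sum_{i=1}^N\sum_{j=1}^J\Big\|\Delta t\sum_k\big[\dot\phi_j(t_k)\,y_k^{(i)}+\phi_j(t_k)\,g(y_k^{(i)})\big]\Big\|_W^2,\tag{2.2}$$
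where $\|v\|_W^2=v^\top Wv$ for a fixed $W\succ0$. The following limit is the one identified in [12].

**Proposition 2.1.** *Let $\nu$ be the empirical law of the initial states. As $\Delta t\to0$, the loss (2.2) converges in probability to*
$$\mathcal L_\sigma(g)=\int\sum_{j=1}^J\Big\|\int_0^T\phi_j(t)\,(P_\sigma g-f)(x(t;x_0))\,dt\Big\|_W^2\,d\nu(x_0).$$

*Proof.* Each vector inside the norm in (2.2) has variance $O(\Delta t)$. Its mean is a Riemann sum for $\int(\dot\phi_jx+\phi_jP_\sigma g(x))\,dt$. Integrate the first term by parts. ∎

For a fixed architecture with bounded weights the convergence is uniform, since $g(y)$ is Lipschitz in the weights with constant $O(1+|y|)$. Minimizing (2.2) over networks that grow slowly enough as $\Delta t\to0$ therefore drives $\mathcal L_\sigma$ to its infimum over GFINNs. This is the regime we study.

From now on, $\nu$ is any compactly supported probability measure whose trajectories exist on $[0,T]$. The data set is the compact set
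$$\mathcal X=\{x(t;x_0):t\in[0,T],\ x_0\in\operatorname{supp}\nu\}.$$
We allow $J=\infty$ if $\sum_j\|\phi_j\|_{L^1}^2<\infty$. Such a family is *complete* if every open subinterval of $(0,T)$ contains the support of some $\phi_j$. The data are *rich* if the family is complete and $\mathcal X$ has nonempty interior.

## 3. The constraint does not correct the bias

One may hope that the constraint keeps the model from following an unphysical bias. We call a model *stationary* if $\mathcal L_\sigma$ has zero derivative along every smooth curve of models through it that changes it only in a compact set. Local minimizers are stationary.

**Theorem 3.1.** *Let $\sigma>0$, $\nu$ and $J$ be arbitrary.*

*(a) The infimum of $\mathcal L_\sigma$ over GFINNs, and hence over models, is zero.*

*(b) Suppose a stationary model has a nonempty open set of states at which $\hat s>0$ and whose forward orbits are bounded. Then its loss is zero.*

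*Proof.* See Appendix A.2. ∎

Converged training therefore solves the unconstrained deconvolution problem, and $\hat E,\hat S$ must adapt to its solution.

## 4. Analysis: Energy and entropy

### 4.1. Learned entropy

A *stable branch* is a smooth curve $\gamma:[e_1,e_2]\to\Omega$, $e_1<e_2$, with $f(\gamma(e))=0$ and $E(\gamma(e))=e$, such that $A(e)=Df(\gamma(e))$ has $d-1$ eigenvalues with negative real part. Let $\Gamma$ be its image, and fix an open neighborhood $U\Subset\Omega$ of $\Gamma$. With $\Delta_\Sigma=\sum\Sigma_{ab}\partial_a\partial_b$, set
$$w(e)=-\tfrac12\Delta_\Sigma f(\gamma(e)),\qquad\kappa(e)=\nabla E(\gamma(e))\cdot w(e),\qquad\beta(e)=\tfrac{d}{de}S(\gamma(e)).$$
The leading bias of the field is $\sigma^2w$, and it changes the true energy at the rate $\sigma^2\kappa$. The number $\beta$ is the inverse temperature.

**Proposition 4.1.** *Let $H=\nabla^2E(\gamma(e))$. Then $\kappa=\operatorname{tr}(HA\Sigma)$. If $S$ is affine and nonconstant, then for every $\Sigma\succ0$,*
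$$\beta\kappa=-\beta^2\operatorname{tr}(HMH\Sigma)<0 .$$

*Proof.* Applying $\Delta_\Sigma$ to $f\cdot\nabla E=0$ at $\gamma(e)$ gives the first formula.

Let $n=\nabla S$. Both $f\cdot\nabla E$ and $f\cdot n$ have a minimum at $\gamma(e)$, so $A^\top\nabla E=A^\top n=0$ there. Since $A\gamma'=0$, the matrix $A$ has rank $d-1$. As $\nabla E\cdot\gamma'=1$, we get $n=\beta\nabla E$ and $\beta\neq0$.

Fix $e$ and put $\Psi=E-S/\beta$. By (2.1), $f=(L-\beta M)\nabla\Psi$. Since $\nabla\Psi(\gamma(e))=0$, it follows that $A=(L-\beta M)H$. The matrix $HLH$ is skew, so $\kappa=-\beta\operatorname{tr}(HMH\Sigma)$. This trace is nonnegative and vanishes only if $MH=0$. In that case $\operatorname{tr}A=\operatorname{tr}(LH)=0$, contradicting stability. ∎

The entropy is a sum of state variables in all three mechanical benchmarks of [14]. In the rest of this subsection we assume only that $\beta\kappa<0$ on $[e_1,e_2]$.

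**Definition.** A model is *reversed*, with constant $C$, if it has an orbit segment $\hat\Gamma=\{\hat\gamma(e):e_1\le e\le e_2\}$ with
$$E(\hat\gamma(e))=e,\qquad|\hat\gamma(e)-\gamma(e)|\le C\sigma^2,$$
which it traverses in the direction of decreasing $S(\gamma(e))$.

In a reversed model, $\hat E\circ\hat\gamma$ is constant and $\hat S\circ\hat\gamma$ is a nonincreasing function of the true entropy $S\circ\gamma$. No calibration that respects the two laws repairs this. Let $F$ be any function, and let $G$ be nondecreasing in its second argument. Comparing the two ends of $\hat\Gamma$ gives
$$\sup_{\hat\Gamma}|F(\hat E)-E|\ge\frac{e_2-e_1}2,\qquad\sup_{\hat\Gamma}|G(\hat E,\hat S)-S|\ge\frac{|S(\gamma(e_2))-S(\gamma(e_1))|}2-O(\sigma^2).\tag{4.1}$$

**Theorem 4.2.** *Suppose that $f$ is real analytic and the data are rich. There are $\sigma_0,C>0$ such that the following hold for $0<\sigma<\sigma_0$.*

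*(a) Every global minimizer of $\mathcal L_\sigma$, and every stationary model as in Theorem 3.1(b), is reversed with constant $C$, although $\|g-f\|_{C^2(U)}\le C\sigma^2$.*

*(b) In every minimizing sequence with $\sup_k(\|g_k\|_*+\|g_k\|_{C^1(U)})<\infty$, all but finitely many models are reversed with constant $C$.*

*Proof.* See Appendix A.3. ∎

Thus training either makes the fields unbounded or reverses the entropy. Nothing is assumed about the learned energies and entropies, and the data need not come near $\Gamma$. At $\sigma=0$ the truth is a minimizer, so (4.1) shows a discontinuity at zero noise.

The next theorem needs neither analyticity nor rich data. Since $f=0$ on $\Gamma$, the residual $P_\sigma g-f$ equals $P_\sigma g$ there.

**Theorem 4.3.** *For every $\eta\in(0,1)$ and $\Lambda>0$ there are $\delta,\sigma_0,C>0$ with the following property. Suppose that $0<\sigma<\sigma_0$, $\|g-f\|_{C^2(U)}\le\delta$, $\|g\|_*\le\Lambda$, and*
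$$|P_\sigma g|\le\Lambda\sigma^2,\qquad|\nabla E\cdot P_\sigma g|\le\eta\,\sigma^2|\kappa|\qquad\text{on }\Gamma.$$
*Then the model is reversed with constant $C$.*

*Proof.* See Appendix A.3. ∎

The threshold is sharp. The truth is not reversed and has $\nabla E\cdot P_\sigma(\chi f)=-\sigma^2\kappa+O(\sigma^4)$ on $\Gamma$, so the statement fails for $\eta>1$. An accurate model is therefore reversed as soon as it beats the truth's energy residual on $\Gamma$ by a fixed factor.

### 4.2. Prescribed entropy

Now let $S(x)=n\cdot x$, and impose $\hat S=S$ while learning $\hat E,\hat L,\hat M$. We assume that
$$s(z_0)=0\ \text{ for some }z_0\in\mathcal X,\qquad s(\bar x)>0\ \text{ for some }\bar x\in\mathcal X\cap\operatorname{int}\operatorname{conv}\mathcal X.\tag{4.2}$$
This can hold for finitely many trajectories. We use the first $J$ members of a complete family of test functions.

**Theorem 4.4.** *Assume (4.2). For every $\sigma>0$ there is a finite $J_0$ such that the following hold for $J_0\le J\le\infty$.*

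*(a) The infimum $\mathcal L^*$ over models with $\hat S=S$ is positive. It equals the infimum over GFINNs whose entropy network is replaced by $S$.*

*(b) There is a real analytic function $b\ge0$ on $\mathbb R^d$, $b\not\equiv0$, such that every such model satisfies*
$$2\int b\,\hat s\,dy\le\mathcal L_\sigma(g)-\mathcal L^*.$$
*Along every minimizing sequence, $\hat s_k\to0$ in $L^1_{\rm loc}$ off the null set $Z=\{b=0\}$, and*
$$\liminf_k\int_D|\hat s_k-s|\,dy\ge\int_Ds\,dy\qquad\text{for every compact }D\subset\Omega.\tag{4.3}$$

*(c) If $\sigma$ is small, the measures $\hat s_k\,dy$ are locally bounded, and all their vague limit points are nonzero measures carried by $Z$. In particular, no minimizer exists.*

*Proof.* See Appendix A.4. ∎

By (4.3), the relative error of the entropy production is asymptotically at least 100% at every noise level. Since $\hat s_k-s=n\cdot(g_k-f)$, this is an error in the vector field. For polynomial $f$, the unconstrained problem has a minimizer with error $O(\sigma^2)$, so the loss of accuracy is caused by imposing the true second law.

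## 5. Examples

### 5.1. Linearly damped system

Take the damped system of [14, 17] with a harmonic potential, unit mass, stiffness and temperature, and friction $\alpha>0$:
$$f(q,p,S)=(p,\,-q-\alpha p,\,\alpha p^2),\qquad E=\tfrac12(q^2+p^2)+S.$$
Every segment of the axis $q=p=0$ is a stable branch. Let the noise covariance be $\operatorname{diag}(\sigma_q^2,\sigma_p^2,\sigma_S^2)$. In [14] the initial states are uniform on $[1.5,2.5]\times[-0.2,0.2]\times\{0\}$. The flow is transverse to this rectangle where $p\ne0$, so this law and a complete family give rich data. By Lemma A.1, the only field with zero loss is
$$f_\sigma=(p,\,-q-\alpha p,\,\alpha(p^2-\sigma_p^2)),\qquad f_\sigma\cdot\nabla E=-\alpha\sigma_p^2 .$$
This field loses energy forever, and yet it is exactly GENERIC. With $R=\begin{pmatrix}0&1\\-1&-\alpha\end{pmatrix}$, take
$$\hat S=-E,\qquad\hat E=(1,0)\exp\Big(\frac{E}{\alpha\sigma_p^2}R\Big)\binom qp,\qquad\hat L=0,\qquad\hat M=\frac{f_\sigma f_\sigma^\top}{\alpha\sigma_p^2}.$$
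The function $\hat E$ is conserved because $(q,p)^\top$ has derivative $R(q,p)^\top$ and $E/(\alpha\sigma_p^2)$ has derivative $-1$. So a global minimizer exists, and this one reports minus the true energy as its entropy.

Since $\nabla\hat E$ never vanishes, cutting off $\hat M$ and applying Lemma A.2 gives a sequence of GFINNs as in Theorem 4.2(b). Since $f_\sigma$ has no bounded forward orbit, no stationary model has an open set of bounded dissipative orbits.

Condition (4.2) holds almost surely for all large finite samples of initial states. Indeed, trajectories starting with small $p>0$ cross $p=0$, and the sampled trajectories become dense in a set with interior. In this example, prescribing the energy as well does not help.

**Proposition 5.1.** *Let $\nu$ have finite support, assume (4.2), and let $J\ge J_0$. Then (4.3) also holds for every minimizing sequence of the problem in which both $\hat E=E$ and $\hat S=S$ are prescribed.*

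*Proof.* See Appendix A.5. ∎

### 5.2. Two gas containers exchanging heat and volume

In this benchmark [14, 19] the initial states fill a box, so a complete family gives rich data. The field is analytic, but the pressure is unbounded as the wall approaches an end of the container. Hence $f$ has no analytic extension to $\mathbb R^4$. By (A.3) below, there is no global minimizer and no bounded minimizing sequence at any $\sigma>0$. Theorem 4.3 still applies on every stable branch. Theorem 4.4 applies too, because $S=S_1+S_2$ and $s$ vanishes exactly where the two temperatures agree.

## 6. Conclusion

Under dense sampling, the weak loss fits a deconvolved vector field that violates the true laws of thermodynamics by $O(\sigma^2)$. A model that must obey such laws exactly responds with an error of order one. It reverses the entropy when the entropy is learned, and it makes the dissipation singular when the entropy is prescribed.

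These results concern converged training with growing capacity, so they do not contradict the experiments of [14]. They indicate that the good energies and entropies observed there depend on regularization, such as limited capacity or training time, and are not selected by the loss. Filtering the states before evaluating the network, as [12] does for dictionaries, addresses the convolution responsible for both effects. How quickly the effects appear during training remains open.

## Appendix A. Proofs

### A.1. Two lemmas

**Lemma A.1.** *Let $G$ be a vector measure with $\int e^{-|y|}d|G|<\infty$, or a compactly supported distribution. Then $\rho_\sigma*G$ is real analytic on $\mathbb R^d$, and it vanishes on a nonempty open set only if $G=0$.*

*Proof.* With $y^*=\sigma^{-2}\Sigma^{-1}y$,
$$\frac{(\rho_\sigma*G)(x)}{\rho_\sigma(x)}=\int e^{x\cdot y^*}\,\frac{\rho_\sigma(y)}{\rho_\sigma(0)}\,dG(y).\tag{A.1}$$
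The right side is entire in $x$. For imaginary $x$ it is a rescaled Fourier transform of $\rho_\sigma G$. ∎

Let $\mathcal H=L^2(\nu;\ell^2(\mathbb R^d))$, with the inner product given by $W$. Define the bounded operator $\mathcal T:C(\mathcal X;\mathbb R^d)\to\mathcal H$ by
$$(\mathcal Th)_j(x_0)=\int_0^T\phi_j(t)\,h(x(t;x_0))\,dt .$$
Then $\mathcal L_\sigma(g)=\|\mathcal TP_\sigma g-\mathcal Tf\|^2$. For $r\in\mathcal H$, the Riesz theorem gives a vector measure $m_r$ on $\mathcal X$ with $\langle r,\mathcal Th\rangle=\int h\cdot dm_r$. Put
$$\mu_r=\rho_\sigma*m_r,\qquad k_{y,v}=\mathcal T(\rho_\sigma(\cdot-y)v).$$
The function $\mu_r$ is analytic and has Gaussian decay, and
$$\langle r,k_{y,v}\rangle=\mu_r(y)\cdot v,\qquad\langle r,\mathcal TP_\sigma g\rangle=\int\mu_r\cdot g\,dy,\qquad\mu_r\equiv0\ \Rightarrow\ r\perp\operatorname{ran}\mathcal T.\tag{A.2}$$

We use Hornik's theorem [7, Theorem 4] in the following form. For any finite measure $\lambda$ on $\mathbb R^d$, any $m$ and any $1\le p<\infty$, every function in $C_c^\infty$ is a limit of one-hidden-layer tanh networks, with all derivatives up to order $m$ converging in $L^p(\lambda)$.

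**Lemma A.2.** *(a) Consider a model $(\hat E,\hat S,0,uu^\top)$ with $u\in C_c^\infty$ and $\nabla\hat E\ne0$ on $\operatorname{supp}u$. Its field is a limit of GFINN fields in $\|\cdot\|_*$ and in $C^1_{\rm loc}$. An affine $\hat S$ can be kept fixed.*

*(b) Every finite sum $\sum_ik_{y_i,v_i}$ is a limit of vectors $\mathcal TP_\sigma g$ with $g$ a GFINN field. If $n\cdot v_i>0$ for all $i$, one can take $\hat S=n\cdot y$.*

*Proof.* (a) Let the $A_i$ be the standard basis of skew matrices. Then $Q_h^\top Q_h=|\nabla h|^2I-\nabla h\nabla h^\top$. Since $u\cdot\nabla\hat E=0$, we have $u=Q_{\hat E}^\top c$ with $c=Q_{\hat E}u/|\nabla\hat E|^2\in C_c^\infty$. The field $Q_{\hat E}^\top cc^\top Q_{\hat E}\nabla\hat S$ is a polynomial of degree five in $(\nabla\hat E,\nabla\hat S,c)$.

Cut off $\hat E$ and $\hat S$ away from $\operatorname{supp}u$, and approximate $\hat E,\hat S,c$ by Hornik's theorem with $\lambda=e^{-|y|}dy$, $m=3$ and $p>\max(d,5)$. An affine $\hat S$ may be left unchanged. Take $B=0$, and let the approximation of $c^\top$ be the only nonzero row of $C$. Hölder's inequality and the Sobolev embedding give the two convergences.

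(b) We may assume that the $y_i$ are distinct and $v_i\ne0$. On disjoint balls about the $y_i$, let $\hat E$ be linear with nonzero gradient orthogonal to $v_i$. Let $\hat S=v_i\cdot y$ on these balls, or $\hat S=n\cdot y$ everywhere in the second case. Take $u=\sum_i\chi_iv_i/\sqrt{v_i\cdot\nabla\hat S}$, where $\chi_i$ is supported in the $i$th ball and $\int\chi_i^2=1$. The field is $\sum_i\chi_i^2v_i$. Shrink the supports and apply (a), noting that $\mathcal TP_\sigma$ is continuous in $\|\cdot\|_*$. ∎

### A.2. Proof of Theorem 3.1

(a) By (A.2), a vector orthogonal to all $k_{y,v}$ is orthogonal to $\mathcal Tf$. So $\mathcal Tf$ lies in their closed span, and Lemma A.2(b) applies.

(b) Suppose $r=\mathcal T(P_\sigma g-f)\ne0$. By (A.2), $\mu=\mu_r\not\equiv0$. Stationarity says that $\int\mu\cdot\partial_\varepsilon g_\varepsilon\,dy=0$ at $\varepsilon=0$ for every admissible curve of models. Let $O$ be the given open set.

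*Varying the friction.* Let $v\in C_c^\infty(O;\mathbb R^d)$ satisfy $v\cdot\nabla\hat E=0$, and put $u=\hat M\nabla\hat S$. On $O$ define
$$M_\varepsilon=\hat M-\frac{uu^\top}{\hat s}+\frac{(u+\varepsilon v)(u+\varepsilon v)^\top}{\hat s+\varepsilon v\cdot\nabla\hat S}.$$
This equals $\hat M$ off $\operatorname{supp}v$ and annihilates $\nabla\hat E$. For small $|\varepsilon|$ it is positive semidefinite by the Cauchy–Schwarz inequality. The resulting field is $g+\varepsilon v$, so $\int\mu\cdot v=0$.

The analytic function $\mu$ cannot vanish on an open set, so $\nabla\hat E\not\equiv0$ on $O$. After shrinking $O$, we have $\nabla\hat E\ne0$ and $\mu=a\nabla\hat E$ on $O$, with $a$ nowhere zero.

*Varying the coordinates.* For any $v\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, pull the model back by the flow $\psi_\varepsilon$ of $v$. That is, compose $\hat E,\hat S$ with $\psi_\varepsilon$, replace $\hat L$ by $D\psi_\varepsilon^{-1}(\hat L\circ\psi_\varepsilon)D\psi_\varepsilon^{-\top}$, and do the same with $\hat M$. The field $D\psi_\varepsilon^{-1}(g\circ\psi_\varepsilon)$ has derivative $Dg\,v-Dv\,g$ at $\varepsilon=0$. Integration by parts gives
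$$D\mu\,g+Dg^\top\mu+(\operatorname{div}g)\mu=0\quad\text{on }\mathbb R^d .$$
Let $\Phi_t$ be the flow of $g$. This equation says that $\det(D\Phi_t)\,D\Phi_t^\top\mu(\Phi_ty)$ is constant in $t$. Conservation of $\hat E$ says that $D\Phi_t^\top\nabla\hat E(\Phi_ty)$ is constant. Therefore
$$\det(D\Phi_t(y))\,\mu(\Phi_ty)=a(y)\,\nabla\hat E(\Phi_ty),\qquad y\in O,\ t\ge0 .$$

*The contradiction.* Since $\hat s>0$ on $O$, we can shrink $O$ so that $\inf_{\Phi_1(O)}\hat S>\sup_O\hat S$. The sets $\Phi_k(O)$, $k=0,1,\dots$, are then pairwise disjoint, and
$$\sum_k\int_O|a(y)|\,|\nabla\hat E(\Phi_ky)|\,dy=\sum_k\int_{\Phi_k(O)}|\mu|\,dy<\infty .$$
So $\nabla\hat E(\Phi_ky)\to0$ for almost every $y\in O$. The orbit is bounded and conserves $\hat E$, so $\hat E(y)$ is a critical value. The critical values form a null set by Sard's theorem. Their preimage in $O$ is null because $\nabla\hat E\ne0$ there, which is a contradiction. ∎

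### A.3. Proofs of Theorems 4.2 and 4.3

Fix $\ell>0$ such that the closed $\ell$-neighborhood of $\Gamma$ lies in $U$.

**Lemma A.3.** *For $\eta\in(0,1)$ and $\Lambda>0$ there are $\delta_0,\sigma_0,C>0$ with the following property. Let $0<\sigma<\sigma_0$. Suppose that for each $e\in[e_1,e_2]$ there is a vector $u(e)$ with $|u(e)|\le\Lambda$ and $|\nabla E(\gamma(e))\cdot u(e)-\kappa(e)|\le\eta|\kappa(e)|$, such that*
$$|g(x)-f(x)-\sigma^2u(e)|\le\delta_0\big(\sigma^2+|x-\gamma(e)|\big)\qquad\text{for }|x-\gamma(e)|\le\ell .$$
*Then the model is reversed with constant $C$.*

*Proof.* Start the flow of $g$ at $\gamma(e_1)$ if $\kappa>0$, and at $\gamma(e_2)$ if $\kappa<0$. Put $e=E(x)$ and $z=x-\gamma(e)$. The constants below do not depend on $\delta_0,\sigma\le1$ or on a decrease of $\ell$. While $e\in[e_1,e_2]$ and $|z|\le\ell$,
$$\dot e=\nabla E(x)\cdot(g-f)=\sigma^2\nabla E(\gamma)\cdot u+O(\delta_0\sigma^2+\delta_0|z|+\sigma^2|z|),$$
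$$\dot z=g-\gamma'\dot e=Az+O(|z|^2+\delta_0|z|+\sigma^2).$$

Since $E(x)=E(\gamma(e))$, we have $\nabla E(\gamma)\cdot z=O(|z|^2)$. We may therefore replace $A$ by $\tilde A=A-\gamma'\nabla E(\gamma)^\top$. This matrix maps $\gamma'$ to $-\gamma'$ and agrees with $A$ on $\nabla E(\gamma)^\perp=\operatorname{ran}A$. All its eigenvalues thus have negative real part.

Let $\Pi(e)\succ0$ be the smooth solution of $\tilde A^\top\Pi+\Pi\tilde A=-I$, and put $V=z^\top\Pi(e)z$. For small $\ell$ and $\delta_0$,
$$\dot V\le-|z|^2+K(|z|^3+\delta_0|z|^2+\sigma^2|z|)\le-\tfrac12|z|^2+K\sigma^2|z| .$$
So $V$ decreases whenever $|z|>2K\sigma^2$. As $V(0)=0$, we get $|z|\le C\sigma^2$, which is less than $\ell$ for small $\sigma$.

The equation for $\dot e$ now gives $|\dot e-\sigma^2\kappa|\le\frac{1+\eta}2\sigma^2|\kappa|$ for small $\delta_0$ and $\sigma$. Hence $e$ crosses $[e_1,e_2]$ monotonically in finite time, and $\frac d{dt}S(\gamma(e))=\beta\dot e<0$. ∎

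**Proof of Theorem 4.2.** Call $\sigma$ *admissible* if a sequence as in (b) exists. By Theorem 3.1, a model as in (a) gives a constant sequence of this kind. If no $\sigma$ is admissible, there is nothing to prove.

Let $\sigma$ be admissible. Along a subsequence, $e^{-|y|}g_k\,dy$ converges weak-\* in $C_0(\mathbb R^d)^*$ to a finite measure $e^{-|y|}G$. Then $P_\sigma g_k\to\rho_\sigma*G$ pointwise and boundedly on $\mathcal X$. Since the loss tends to zero, $\mathcal T(\rho_\sigma*G-f)=0$.

By completeness, each component of $\rho_\sigma*G-f$ has a zero in every time interval along $\nu$-almost every trajectory. By continuity it vanishes on $\mathcal X$. Analyticity then gives
$$\rho_\sigma*G=f\quad\text{on }\Omega.\tag{A.3}$$

Fix one admissible $\sigma_1$ and a corresponding measure $G_1$. For $0\le\sigma<\sigma_1$ define
$$f_\sigma=\rho_\tau*G_1,\qquad\tau^2=\sigma_1^2-\sigma^2 .$$
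Then $\|f_\sigma\|_*<\infty$ and $P_\sigma f_\sigma=f$ on $\Omega$. This function is smooth in $(\sigma^2,x)$, equals $f$ on $\Omega$ at $\sigma=0$, and solves $\partial_{\sigma^2}f_\sigma=-\frac12\Delta_\Sigma f_\sigma$. Consequently
$$f_\sigma=f-\tfrac{\sigma^2}2\Delta_\Sigma f+O(\sigma^4)\quad\text{in }C^2(U).$$

If $\sigma<\sigma_1$ is admissible, then (A.3) and Lemma A.1 force every subsequential limit $G$ to equal $f_\sigma\,dy$. In (a) this says that $g=f_\sigma$, which gives the $C^2$ bound. In general, the Arzelà–Ascoli theorem gives $g_k\to f_\sigma$ locally uniformly on $U$. Hence, uniformly for $|x-\gamma(e)|\le\ell$,
$$|g_k(x)-f(x)-\sigma^2w(e)|\le K\sigma^2\big(\sigma^2+|x-\gamma(e)|\big)+o(1)\qquad(k\to\infty).$$
For small $\sigma$ and then large $k$, Lemma A.3 applies with $u=w$. ∎

**Proof of Theorem 4.3.** Let $x=\gamma(e)$. For $|\xi|\le\ell$,
$$g(x+\xi)=g(x)+Dg(x)\xi+\tfrac12D^2f(x)[\xi,\xi]+O(\delta|\xi|^2+|\xi|^3).$$
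The region $|\xi|>\ell$ contributes at most $\Lambda\sup_{|\xi|>\ell}\rho_\sigma(\xi)e^{|x+\xi|}=O(\sigma^3)$ to $P_\sigma g(x)$. It also contributes $O(\sigma^3)$ to the Gaussian mean of the quadratic polynomial above. Averaging gives
$$g(\gamma(e))=\sigma^2w(e)+P_\sigma g(\gamma(e))+O((\delta+\sigma)\sigma^2).$$
Moreover, $(g-f)(\gamma(e)+z)=g(\gamma(e))+O(\delta|z|)$ for $|z|\le\ell$. For small $\delta$ and $\sigma$, Lemma A.3 applies with $u=w+\sigma^{-2}P_\sigma g(\gamma)$ and with $\Lambda+\max|w|$ in place of $\Lambda$. ∎

### A.4. Proof of Theorem 4.4

For a model with $\hat S=S$, put $h=P_\sigma\hat s=n\cdot P_\sigma g\ge0$. Let $\mathbb B_t$ be the closed ball of radius $t$ about $\bar x$.

*Step 1: An interpolation inequality.* By (4.2), there are $z_1,\dots,z_m\in\mathcal X$ and $\ell>0$ with $\mathbb B_{4\ell}\subset\operatorname{conv}\{z_1,\dots,z_m\}$. Suppose $|z_i'-z_i|\le\ell$ for $0\le i\le m$. Comparing support functions gives $\mathbb B_{3\ell}\subset\operatorname{conv}\{z_1',\dots,z_m'\}$.

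For a small fixed $\theta\in(0,1)$, every $x\in\mathbb B_{2\ell}$ can be written as $\theta z_0'+(1-\theta)x'$ with $x'\in\mathbb B_{3\ell}$. Since $\hat s\ge0$, formula (A.1) and Hölder's inequality show that $h/\rho_\sigma$ is log-convex or identically zero. Thus
$$h(x)\le K_\sigma\,h(z_0')^\theta\max_{1\le i\le m}h(z_i')^{1-\theta},\qquad x\in\mathbb B_{2\ell},\tag{A.4}$$
with $K_\sigma$ independent of the model.

*Step 2: The infimum is positive.* Let $0<\varepsilon\le\ell$ and $z\in\{\bar x,z_0,\dots,z_m\}$. By completeness, there are an index $j$ and a set $Y\subset\operatorname{supp}\nu$ of positive measure such that $|x(t;x_0)-z|\le\varepsilon$ on the window $\operatorname{supp}\phi_j\times Y$. Let $\langle h\rangle_z$ be the average of $h$ over this window with weight $\phi_j\,dt\,d\nu$. If $J\ge j$, the Cauchy–Schwarz inequality gives
$$|\langle h\rangle_z-s(z)|\le\zeta:=\omega(\varepsilon)+K_\varepsilon\sqrt{\mathcal L_\sigma(g)}.\tag{A.5}$$
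Here $\omega$ is the modulus of continuity of $s$ on $\mathcal X$, and $K_\varepsilon$ does not depend on $\sigma$ or $J$.

In the window of $z_i$, choose a state $z_i'$ where $h$ is at most its average. Then (A.4) and (A.5) yield
$$s(\bar x)-\zeta\le K_\sigma\,\zeta^\theta\big(\max_{\mathcal X}s+\zeta\big)^{1-\theta}.$$
This forces $\zeta\ge\zeta_\sigma$ for some $\zeta_\sigma>0$ independent of $\varepsilon$ and of the model. Choose $\varepsilon$ with $\omega(\varepsilon)\le\zeta_\sigma/2$, and let $J_0$ exceed the $m+2$ indices used. Then $\mathcal L^*\ge(\zeta_\sigma/2K_\varepsilon)^2>0$.

*Step 3: Duality.* Let $\mathcal K$ be the closed convex cone generated by the $k_{y,v}$ with $n\cdot v\ge0$. Every model with $\hat S=S$ has $\mathcal TP_\sigma g=\int k_{y,g(y)}\,dy\in\mathcal K$. By Lemma A.2(b), the images of GFINNs with $\hat S=S$ are dense in $\mathcal K$. This completes (a) and shows that $\mathcal L^*=\operatorname{dist}(\mathcal Tf,\mathcal K)^2$.

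Let $k^*$ be the projection of $\mathcal Tf$ on $\mathcal K$, and put $r=k^*-\mathcal Tf$. Then $\langle r,k^*\rangle=0$ and $\langle r,k\rangle\ge0$ for $k\in\mathcal K$. By (A.2), $\mu_r(y)\cdot v\ge0$ whenever $n\cdot v\ge0$. Hence $\mu_r=b\,n$ with $b\ge0$ analytic. Since $r$ is a nonzero element of $\overline{\operatorname{ran}\mathcal T}$, we have $b\not\equiv0$, so $Z$ is closed and null. For $k=\mathcal TP_\sigma g$,
$$\mathcal L_\sigma(g)=\|r+(k-k^*)\|^2\ge\mathcal L^*+2\langle r,k\rangle=\mathcal L^*+2\int b\,\hat s\,dy .$$
Along a minimizing sequence, $\int_{D'}\hat s_k\to0$ for every compact $D'$ disjoint from $Z$. Exhausting $D\setminus Z$ by such sets gives (4.3).

*Step 4: The mass does not disappear.* Fix $\varepsilon_1\le\ell$ with $\omega(\varepsilon_1)\le s(\bar x)/4$, and enlarge $J_0$ to include the windows for $\varepsilon_1$. We have $\mathcal L^*\le\mathcal L_\sigma(\chi f)=O(\sigma^4)$, uniformly in $J$. For small $\sigma$ and large $k$, (A.5) therefore gives a point $x_k\in\mathbb B_\ell$ with $h_k(x_k)\ge s(\bar x)/2$. By (A.4) and (A.5), the $h_k$ are uniformly bounded on $\mathbb B_{2\ell}$.

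Put $d\lambda_k=e^{x_k\cdot y^*}\rho_\sigma(y)\hat s_k(y)\,dy$. By (A.1) at $x_k$, the masses of the $\lambda_k$ are bounded below. Summing (A.1) over the $2d$ points obtained by shifting one coordinate of $x_k$ by $\pm\ell$ shows that $\int e^{\ell|y^*|_\infty}d\lambda_k$ is bounded above. The $\lambda_k$ are thus bounded and tight.

It follows that the measures $\hat s_k\,dy$ are locally bounded and have mass bounded below on a fixed closed ball. Every vague limit is nonzero, and by Step 3 it is carried by $Z$. A minimizer would give a nonzero absolutely continuous measure on a null set, which is impossible. ∎

### A.5. Proof of Proposition 5.1

The fields of models with $\hat E=E$ and $\hat S=S$ form a convex cone. Project $\mathcal Tf$ on the closure of its image under $\mathcal TP_\sigma$, as in Step 3. The residual $r$ is nonzero by Theorem 4.4(a), so $\mu=\mu_r\not\equiv0$. Every such model satisfies
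$$0\le2\int\mu\cdot g\,dy\le\mathcal L_\sigma(g)-\|r\|^2 .$$

Off the axis $q=p=0$, the vectors $\nabla E=(q,p,1)$ and $n=(0,0,1)$ are independent. Test with $\hat L=0$ and $\hat M=\psi\,vv^\top/(n\cdot v)$, where $v\perp\nabla E$, $n\cdot v>0$, and $\psi\ge0$ concentrates at a point. This gives $\mu=a\nabla E+b\,n$, with $b\ge0$ analytic on the connected complement of the axis. Since $\mu\cdot g=b\,\hat s$ there, (4.3) follows as before once we show that $b\not\equiv0$.

Suppose $b\equiv0$, and write $m_r=(m_q,m_p,m_S)$. Then $\mu_q=q\mu_S$ and $\mu_p=p\mu_S$. The identity
$$q\,(\rho_\sigma*m_S)=\rho_\sigma*(q\,m_S-\sigma_q^2\partial_qm_S)$$
and Lemma A.1 give $m_q=q\,m_S-\sigma_q^2\partial_qm_S$, and likewise for $p$. So $\partial_qm_S$ and $\partial_pm_S$ are finite measures.

For any smooth $\varphi$, the $(q,p)$-marginal of $\varphi(S)m_S$ then has a finite measure as its gradient. It is therefore given by a function of bounded variation on the plane. It is also carried by finitely many smooth arcs, so it vanishes. Hence $m_S=0$, and then $m_r=0$, contradicting $\mu\not\equiv0$. ∎
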